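# The Price of Locality in Statistical Learning from Incomplete Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiresolution (MRA) estimator of Sibony, Clémençon and Jakubowicz (2015) learns an arbitrary ranking model from rankings of at most $K$ items. Its predictions are *coherent*, being marginals of one signed model. They are also *local*: each depends on the count tables of $O(K^2)$ subsets of items fixed in advance. We study what these two properties cost in worst-case mean squared error as the sample size tends to infinity. With at least $2K^2$ items, there is a design of $K$-item sets on which every coherent estimator reading $s$ tables per prediction, linear or not, exceeds the minimax risk by a factor $\Omega(e^{2\sqrt K}/(sK^{3/2}))$. For designs of $K$-item sets, the order $\sqrt K$ of the exponent is attained at both ends: $K$ tables suffice for a factor $O(K^2e^{4\sqrt K})$, and $e^{O(\sqrt K)}$ tables for a polynomial factor. For the original estimator the worst factor is $K!/\pi^{2K}$ up to powers of $K$, and it already occurs with two observed sets.

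## 1. Introduction

Preference data often consist of rankings of small, overlapping subsets of a catalog. The distribution of rankings on each subset can be estimated by its empirical frequencies. These estimates are accurate and each uses one table of counts, but they contradict each other on the overlaps. Projecting them onto the set of true ranking models removes the contradictions, but lets every prediction depend on all the counts.

Sibony et al. (2015) proposed a third method, built on the multiresolution analysis (MRA) of Clémençon et al. (2014) and developed in Sibony et al. (2016). One block of wavelet coefficients is estimated separately for each subset of items. The resulting predictions always agree with each other, and the probability of a ranking of length $K$ involves only $\binom K2$ blocks. They bound the risk from $N$ observations by $C_1/N$ plus an exponentially small term. The rate $1/N$ is optimal, so any improvement must concern $C_1$.

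Lower bounds for incomplete rankings are known in parametric models (Hajek et al., 2014). Fitting and extrapolating unrestricted models from choices in small sets are studied by Chierichetti et al. (2023; 2024). For contingency tables, coherence has been obtained through Fourier coefficients (Barak et al., 2007). To our knowledge, no earlier work bounds the statistical cost of being both coherent and local, or determines how the risk of the MRA estimator grows with $K$.

This paper shows that the cost is $\exp(\Theta(\sqrt K))$. The exponent has a simple informal explanation. An observed set has $\binom Kj$ subsets of size $K-j$, and data from other sets force a correction for each of them. Spread evenly over all rankings, these corrections would have total relative variance about $1/j!$. If each ranking reads only $s$ tables, a typical correction must fit on a fraction $s/\binom Kj$ of the rankings. The variance becomes $\binom Kj/(s\,j!)$, which is largest near $j=\sqrt K$.

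Section 2 states the results and Section 3 develops the tools. Section 4 proves the lower bound, which assumes no multiresolution structure. Section 5 constructs the two estimators, and Section 6 analyzes the original one.

**Notations.** For $A\subset[n]=\{1,\dots,n\}$, let $\Gamma(A)$ be the set of rankings of $A$, written as words with the best item first. The ranking induced by $\sigma$ on $B$ is $\sigma_{|B}$. Let $L(A)$ be the Euclidean space of real functions on $\Gamma(A)$, with basis $(\delta_\sigma)$, and $L_0(A)$ the subspace of functions of sum zero. For $B\subset A$, the marginal of $F\in L(A)$ is $M_BF(\tau)=\sum_{\sigma_{|B}=\tau}F(\sigma)$. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. The number $d_k$ of derangements satisfies $d_k\ge k!/3$ for $k\ge2$. Implied constants are absolute unless stated otherwise.

## 2. Problem Statement

**Statistical framework.** We use the setting of Sibony et al. (2015). A ranking model is a probability distribution $p$ on $\Gamma([n])$, with marginals $P_A=M_Ap$. A design is a distribution $\nu$ on subsets of size at least two, with support $\mathcal A$. We call it *$K$-uniform* if all sets in $\mathcal A$ have size $K$. The data are $N$ independent pairs $(\mathbf A_i,\Pi^{(i)})$ with $\mathbf A_i\sim\nu$ and $\Pi^{(i)}\sim P_{\mathbf A_i}$.

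An *estimator* $\hat q=(\hat q_N)$ maps the data to a function in $L([n])$ of sum one, so coherence is part of the definition. It may take negative values and may depend on $\nu$. Its risk is
$$\mathcal E_p(\hat q_N)=\sum_{A\in\mathcal A}\nu(A)\,\mathbb E\|M_A\hat q_N-P_A\|^2 .$$

**Definition 1 (Price).** The price of $\hat q$ on the design $\nu$ is
$$\rho=\limsup_{N\to\infty}\frac N{|\mathcal A|}\sup_p\mathcal E_p(\hat q_N).$$

On $K$-uniform designs, the price is the ratio to the minimax risk up to an absolute constant.

**Proposition 1.** *On every design, some estimator has price at most $1$. On a $K$-uniform design, every estimator has price at least $1/6$.*

**Locality.** The *table* $\mathbf T_B$ of a set $B\subset[n]$ lists the numbers $|\{i:\mathbf A_i=A,\ \Pi^{(i)}_{|B}=\tau\}|$ for all $A\supset B$ and $\tau\in\Gamma(B)$. In particular, $\mathbf T_\emptyset$ gives the number $N_A$ of times each set $A$ is observed.

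**Definition 2 (Local estimator).** An estimator is *$s$-local* if, for each $A\in\mathcal A$ and $\sigma\in\Gamma(A)$, there is a fixed family $\mathcal S(\sigma)$ of at most $s$ subsets of $[n]$ such that $M_A\hat q_N(\sigma)$ is a function of $\mathbf T_\emptyset$ and $(\mathbf T_B)_{B\in\mathcal S(\sigma)}$.

This function is arbitrary, and the sets $B$ need not lie in $A$. The weighted least squares (WLS) estimator of Sibony et al. (2015) is $\binom K2$-local.

**Theorem 1.** *Let $K\ge4$, $n\ge2K^2$ and $j=\lfloor\sqrt K\rfloor$. There is a $K$-uniform design on which every $s$-local estimator, $s\ge1$, satisfies*
$$s\rho\ \ge\ \frac1{800K}\binom Kj\frac1{j!}\ =\ \Omega\big(K^{-3/2}e^{2\sqrt K}\big).$$

**Theorem 2.** *For all $n\ge K\ge2$, the following estimators exist and do not depend on $\nu$.*

1. *A $K$-local estimator with price at most $(K+1)^2e^{4\sqrt K}$ on every design whose sets have size at most $K$.*
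2. *An $e^{O(\sqrt K)}$-local estimator with price $O(K^7)$ on every $K$-uniform design.*

Hence, in the worst case over $n$ and $K$-uniform designs, the best price of a $K^c$-local estimator is $\exp(\Theta(\sqrt K))$ for each fixed $c\ge1$. The least locality that allows price $K^c$ is also $\exp(\Theta(\sqrt K))$, for each fixed $c>7$.

The original MRA is far from this limit. Call an estimator *blockwise* if each of its blocks $\hat X_B$ in that MRA is a function of $\mathbf T_\emptyset$ and $\mathbf T_B$. This includes WLS, every reweighting based on the observed sets, and shrinkage or thresholding of individual blocks.

**Theorem 3.** *Let $n>K\ge3$. If $\nu$ is uniform on two sets of size $K$ that share $K-1$ items, every blockwise estimator has price at least $K!\,\pi^{-2K}/(32K^7)$. On every design whose sets have size at most $K$, WLS has price $O(K^2K!\,\pi^{-2K})$.*

**Remark 1.** The limit in $N$ is taken with $n$ and $\nu$ fixed. Locality restricts which statistics a prediction depends on; it does not restrict the time needed to look up a precomputed prediction. The results concern growth in $K$. In particular $K!\,\pi^{-2K}<1$ for $K\le24$, so Theorem 3 is compatible with the good performance of WLS reported for five items.

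## 3. MRA and Latent Utilities

**Multiresolution analyses.** Let $H_B=\{h\in L(B):M_{B'}h=0\text{ for all }B'\subsetneq B\}$. Thus $H_\emptyset=\mathbb R$, and $H_B=0$ for singletons. An *MRA* is a family of linear maps $\phi_A:H_B\to L(A)$, for $B\subset A$, such that $\phi_B$ is the identity on $H_B$ and, for $A'\subset A$,
$$M_{A'}\phi_Ah=\phi_{A'}h\ \text{ if }B\subset A',\qquad M_{A'}\phi_Ah=0\ \text{ otherwise.}$$

Every MRA satisfies $L(A)=\bigoplus_{B\subset A}\phi_AH_B$. To decompose $F$, run through the sets $B$ by increasing size and subtract $\phi_AM_BF$ from the current $F$. At that step $M_BF\in H_B$, and the subtraction cancels this marginal without changing earlier ones. To see that the sum is direct, apply $M_B$ to a vanishing sum, with $B$ minimal among its nonzero terms.

Counting dimensions gives $\dim H_B=d_{|B|}$. If $X_B:L(B)\to H_B$ extracts the component indexed by $B$, then
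$$F=\sum_{B\subset A}\phi_AX_BM_BF\qquad(F\in L(A)).\tag{1}$$
For their choice of $\phi$, these facts are due to Clémençon et al. (2014).

**Utilities.** Give the items, and as many fresh items as needed, independent uniform utilities $U_a\in[0,1]$. Let $\Sigma$ rank them by decreasing utility. For $F\in L(B)$, write $\tilde F=F(\Sigma_{|B})$. For a square-integrable function $g$ of the utilities, put
$$O_Ag(\sigma)=\mathbb E\big[g\,\mathbb 1\{\Sigma_{|A}=\sigma\}\big].$$
Then $M_BO_A=O_B$, and by Cauchy–Schwarz
$$\|O_Ag\|^2\le\|g\|_2^2/|A|!.\tag{2}$$

Let $\mathcal H_B$ be the space of functions of $(U_b)_{b\in B}$ that have mean zero in each variable. These spaces are mutually orthogonal (Hoeffding, 1948), and $O_A\mathcal H_B=0$ unless $B\subset A$. On functions of $(U_b)_{b\in B}$, the projection onto $\mathcal H_B$ is $\Delta_B=\sum_{T\subset B}(-1)^{|T|}\mathbb E_T$, where $\mathbb E_T$ integrates out the variables in $T$. Let $Q_B$ be the orthogonal projection of $L(B)$ onto $H_B$.

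**Lemma 1 (Lifting).** *Let $|B|=k$. There is a symmetric operator $Y$ on $L(B)$, commuting with relabelings and of norm at most $k+1$, such that the maps $G_BF=k!\,\Delta_B\widetilde{YF}$ satisfy*
$$O_BG_B=Q_B,\qquad \|G_B\delta_\tau\|_2^2\le e\,k!,\qquad \sum_{B\subset A}O_AG_BM_B=I\ \text{ on }L(A).$$

The proof uses the insertion–deletion calculus of random-to-random shuffles (Reiner et al., 2014; Dieker & Saliola, 2018) and Jucys–Murphy elements, which Brauner et al. (2025) also apply to those shuffles. Identity (4) is a group-algebra form of a generating series of Okounkov & Olshanski (1997). For independent utilities in the study of pattern statistics, see Even-Zohar (2020).

*Proof.* For $k\le1$ take $Y=Q_B$. Let $k\ge2$.

*Step 1: an exchange formula.* On linear combinations of words, let $\partial_b$ delete $b$, let $\iota_a$ sum all insertions of a new letter $a$, and let $\theta_{ba}$ rename $b$ as $a$. The two slots next to $b$ merge when $b$ is deleted, so $\partial_b\iota_a=\iota_a\partial_b+\theta_{ba}$.

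For $h\in H_B$ we have $\partial_bh=0$, and $\theta_{ba}h$ again has vanishing proper marginals. Write $\partial_T,\iota_S$ for products over $T\subset B$ and over a set $S$ disjoint from $B$. Induction on $|T|$ gives
$$\partial_T\iota_Sh=\sum_{\beta:T\hookrightarrow S}\iota_{S\setminus\beta(T)}\,\beta h,$$
where the injection $\beta$ acts by renaming. Take $T=B\setminus B'$ and $S=B'\setminus B$. We obtain
$$\mathbb E[\tilde h\mid\Sigma_{|B'}]=\begin{cases}0&\text{if }|B'|<k,\\[2pt] \dfrac{k!}{(k+|T|)!}\displaystyle\sum_{\beta}\widetilde{\beta h}&\text{if }|B'|=k.\end{cases}\tag{3}$$

Let $\mathrm{Sym}_T$ be the sum of all permutations of $T$, acting by relabeling, and $\mathrm{Alt}_T$ their signed sum. To compute $\mathbb E_T\tilde h$, replace the items of $T$ by fresh ones and average over their utilities. By (3),
$$k!\,O_B\Delta_B\tilde h=Zh,\qquad Z=\sum_{T\subset B}\frac{(-1)^{|T|}k!}{(k+|T|)!}\,\mathrm{Sym}_T .$$

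*Step 2: inverting $Z$.* Take $B=[k]$. The operators $J_t=\sum_{b<t}(b\;t)$ are symmetric, have norm at most $t-1$, and commute (Jucys, 1974). With $(u)_m$ the falling factorial and $u\in\{k,-k-1\}$, set $Z_t(u)=\sum_{T\subset[t]}\mathrm{Sym}_T/(u)_{|T|}$. Expanding and regrouping gives
$$(Z_t-Z_{t-1})(u-J_t)=\sum_{T\subset[t-1]}\frac{\mathrm{Sym}_{T\cup t}-\sum_{b\in T}\mathrm{Sym}_{(T\setminus b)\cup t}\,(b\;t)}{(u)_{|T|}}=Z_{t-1}.$$
The last equality sorts the permutations of $T\cup t$ by the image of $t$. Hence
$$Z_k(u)=\prod_{t=1}^k\big(1+(u-J_t)^{-1}\big).\tag{4}$$

At $u=-k-1$, this reads $Z=\prod_t(k+J_t)(k+1+J_t)^{-1}$. At $u=k$, multiply each permutation by its sign to get
$$Z^{-1}=\prod_t\big(1+(k+J_t)^{-1}\big)=\sum_{T\subset B}\frac{\mathrm{Alt}_T}{(k)_{|T|}}.$$
The product shows that $Z^{-1}$ is positive definite with norm at most $k+1$. The sum shows that its diagonal entries equal $\sum_{m\le k}1/m!\le e$.

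*Step 3: conclusion.* Relabelings commute with $Q_B$, and $Z$ commutes with relabelings. Put $Y=Z^{-1}Q_B$. Then $O_BG_B=Q_B$ and
$$\|G_B\delta_\tau\|_2^2=k!\,\langle Q_B\delta_\tau,Z^{-1}Q_B\delta_\tau\rangle\le e\,k!.$$

The maps $O_AG_B$ on $H_B$ form an MRA. It therefore suffices to check the last identity on $F=O_AG_{B'}h'$ with $h'\in H_{B'}$. The term $B=B'$ returns $F$, and the terms with $B\not\supset B'$ vanish. If $B\supsetneq B'$ and $h\in H_B$, then $\langle h,M_BF\rangle=\mathbb E[\tilde h\,G_{B'}h']$. After introducing fresh items, this is a combination of correlations between $\tilde h$ and functions of the ranking of $|B'|$ items. It is zero by (3). So $Q_BM_BF=0$, and these terms vanish too. □

## 4. The Lower Bound

We first record how an estimator responds to changes in the data observed on each set. Parts (a) and (d) below follow the argument behind the van Trees inequality (Gill & Levit, 1995). Part (c) turns locality into a linear constraint, even for nonlinear estimators.

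**Lemma 2 (Responses).** *If $\hat q$ has finite price $\rho$, there are linear maps $R_{A,A'}:L_0(A')\to L_0(A)$, for $A,A'\in\mathcal A$, with the following properties.*

- **(a)** *$\sum_{A'}R_{A,A'}M_{A'}f=M_Af$ for all $f\in L_0([n])$.*
- **(b)** *$M_CR_{A,A'}$ is the same for all $A\in\mathcal A$ containing $C$.*
- **(c)** *Let $\theta$ be a linear form such that $\theta(M_A\hat q_N)$ is a function of $\mathbf T_\emptyset$ and $(\mathbf T_B)_{B\in\mathcal S}$ for every $N$. Then $\theta(R_{A,A'}f)=0$ whenever $M_Bf=0$ for all $B\in\mathcal S$ contained in $A'$.*
- **(d)** $\displaystyle\sum_{A,A'}\frac{\nu(A)}{\nu(A')\,|A'|!}\|R_{A,A'}\|_{HS}^2\le2|\mathcal A|\rho$.

*Proof.* In this proof, implied constants may depend on everything except $N$ and $p$. Draw $p$ from a smooth density $\lambda$ on the simplex, supported in $\{p\ge1/(2\,n!)\}$. For $f\in L_0(A')$, define
$$\xi_{A'}(f)=\sum_{i:\mathbf A_i=A'}\frac{f(\Pi^{(i)})}{P_{A'}(\Pi^{(i)})},\qquad R^N_{A,A'}f=\mathbb E\big[(M_A\hat q_N-P_A)\,\xi_{A'}(f)\big].$$
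The expectation is over both $p$ and the data. Given $p$, the variables $\xi$ are centered, and
$$\mathbb E\Big(\sum_{A'}\xi_{A'}(f_{A'})\Big)^2\le2N\sum_{A'}\nu(A')\,|A'|!\,\|f_{A'}\|^2 .$$

Fix $\sigma\in\Gamma(A)$ and let $r_{A'}$ be row $\sigma$ of $R^N_{A,A'}$. Cauchy–Schwarz with $f_{A'}=r_{A'}/(\nu(A')|A'|!)$ gives
$$\sum_{A'}\frac{\|r_{A'}\|^2}{\nu(A')|A'|!}\le2N\,\mathbb E\big(M_A\hat q_N(\sigma)-P_A(\sigma)\big)^2.$$
So the maps $R^N$ are bounded. Let $R$ be a subsequential limit. It satisfies (d), and (b) holds by definition.

For (a), let $b(p)=\mathbb E_pM_A\hat q_N-P_A$, which is $O(N^{-1/2})$. The score in direction $f$ is $\sum_{A'}\xi_{A'}(M_{A'}f)$. Integrating by parts,
$$\sum_{A'}R^N_{A,A'}M_{A'}f-M_Af=\int(\partial_fb)\,\lambda=-\int b\,\partial_f\lambda\longrightarrow0.$$

For (c), the constraints on $f$ are rational, so we may take $f$ integer-valued. Fix $p$. The vector $x$ of counts of all observed rankings is multinomial, with cell probabilities $\alpha_\tau$ bounded away from zero. Extend $f$ by zero outside $\Gamma(A')$. The error $W=\theta(M_A\hat q_N-P_A)$ is a function of $x$, and it is unchanged by $x\mapsto x-f$.

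On $\Omega=\{x:\max_\tau|x_\tau-N\alpha_\tau|\le N^{2/3}\}$, using $\sum_\tau f(\tau)=0$, we have
$$\frac{\mathbb P(x-f)}{\mathbb P(x)}=\prod_\tau\frac{x_\tau!\,\alpha_\tau^{-f(\tau)}}{(x_\tau-f(\tau))!}=1+\frac{\xi_{A'}(f)}{N\nu(A')}+O(N^{-2/3}).$$
Multiply by $W\,\mathbb P(x)$ and sum over $\Omega$:
$$\mathbb E_p[W\xi_{A'}(f)\mathbb 1_\Omega]=N\nu(A')\,\mathbb E_p[W(\mathbb 1_{\Omega-f}-\mathbb 1_\Omega)]+O(N^{1/3})\,\mathbb E_p|W|.$$
The complements of $\Omega$ and $\Omega-f$ have probability $O(e^{-N^{1/3}})$. Also $\mathbb E_pW^2=O(1/N)$ and $\xi_{A'}(f)=O(N)$. Therefore $\mathbb E_p[W\xi_{A'}(f)]=O(N^{-1/6})$, which proves (c). □

*Proof of Proposition 1.* When $N_A\ge1$, the empirical distribution on $A$ has conditional mean squared error at most $1/N_A$. The family of empirical distributions thus has risk at most $(1+o(1))|\mathcal A|/N$. Project it, in the $\nu$-weighted norm, onto the convex set of marginal families of ranking models. This does not increase the loss.

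On a $K$-uniform design, apply (a) to $f=O_{[n]}G_Ah$ with $h\in H_A$. It gives $R_{A,A}h=h$, so $\|R_{A,A}\|_{HS}^2\ge d_K\ge K!/3$. Now use (d). □

*Proof of Theorem 1.* We may assume $\rho<\infty$.

*The design.* We use the polynomial set system of Nisan & Wigderson (1994). Put $k=K-j\ge2$ and choose a prime $q\in[K,2K]$. Identify $Kq$ of the items with $I\times\mathbb F_q$, where $I\subset\mathbb F_q$ has size $K$. Let $\nu$ be uniform on the graphs over $I$ of the polynomials of degree at most $k$.

Two such graphs share at most $k$ items. Call a $k$-subset of a graph a *face*. Each face lies in exactly $q$ graphs, and any two of them intersect exactly in that face.

*Total response on a face.* For a face $C$ and $\tau\in\Gamma(C)$, let $f_\tau=O_{[n]}G_C\delta_\tau$. By Lemma 1 and (2),
$$M_Cf_\tau=Q_C\delta_\tau,\qquad M_Bf_\tau=0\ \text{ unless }B\supset C,\qquad \|M_{A'}f_\tau\|^2\le e\,k!/K!\quad(A'\in\mathcal A).$$
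For graphs $A,A'$ containing $C$, put
$$t_{C,A'}=\sum_{\tau\in\Gamma(C)}(M_CR_{A,A'}M_{A'}f_\tau)(\tau)=\sum_{\sigma\in\Gamma(A)}(R_{A,A'}M_{A'}f_{\sigma_{|C}})(\sigma).\tag{5}$$
By (b), this does not depend on $A$. By (a), $\sum_{A'\supset C}t_{C,A'}=\operatorname{tr}Q_C=d_k$. Hence $\sum_{A'\supset C}t_{C,A'}^2\ge d_k^2/q$.

At most one term exceeds half of this sum. So all graphs $A\supset C$, except possibly one, satisfy
$$\sum_{A'\supset C,\ A'\ne A}t_{C,A'}^2\ge\frac{d_k^2}{2q}.\tag{6}$$
Call these pairs $(A,C)$ *good*. There are at least $\frac12|\mathcal A|\binom Kj$ good pairs.

*Locality concentrates the response.* Let
$$S_{A,C}=\{\sigma\in\Gamma(A):B\cap A=C\text{ for some }B\in\mathcal S(\sigma)\}.$$
Then $\sum_C|S_{A,C}|\le sK!$ for each $A$.

Let $A'\ne A$ both contain $C$. If $B\subset A'$ and $M_Bf_\tau\ne0$, then $C\subset B\cap A\subset A'\cap A=C$. By (c), only rankings in $S_{A,C}$ contribute to the last sum in (5). Cauchy–Schwarz gives
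$$t_{C,A'}^2\le|S_{A,C}|\,\frac{e\,k!}{K!}\,\|R_{A,A'}\|_{HS}^2.\tag{7}$$
In particular, $S_{A,C}$ is nonempty for good pairs.

*Summation.* The pair $(A,A')$ determines $C$. Combining (d), (6) and (7), and then applying Cauchy–Schwarz again,
$$2|\mathcal A|\rho\ \ge\ \frac{d_k^2}{2qe\,k!}\sum_{(A,C)\text{ good}}\frac1{|S_{A,C}|}\ \ge\ \frac{d_k^2}{2qe\,k!}\cdot\frac{|\mathcal A|\binom Kj^2}{4sK!}.$$
Now $d_k\ge k!/3$, $q\le2K$, $\binom Kjk!/K!=1/j!$ and $288e<800$. This gives the stated bound. Finally,
$$\binom Kj\frac1{j!}\ge\Big(1-\frac jK\Big)^j\frac{j^{2j}}{j!^2}=\Omega\big(K^{-1/2}e^{2\sqrt K}\big)$$
by Stirling's formula. □

## 5. Local Estimation

**Pooled estimators.** Let $\bar P_B$ be the empirical distribution of $\Pi^{(i)}_{|B}$ over the $N_B^+$ observations with $\mathbf A_i\supset B$. Take it uniform if there are none. It is a function of $\mathbf T_B$.

Consider linear maps $\Lambda_B:L(B)\to L([n])$ such that $M_A\Lambda_B=0$ whenever $B\not\subset A$. We say that they have *budget* $V$ on $A$ if there are numbers $\gamma_B\ge0$, of sum at most $V$, such that
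$$\Big\|\sum_{B\subset A}c_BM_A\Lambda_B\delta_{\tau_{|B}}\Big\|^2\le\sum_{B\subset A}c_B^2\gamma_B$$
for all $\tau\in\Gamma(A)$ and all reals $c_B$.

**Lemma 3.** *Suppose that for every $A\in\mathcal A$ the maps have budget $V$ and $\sum_{B\subset A}M_A\Lambda_BM_B=I$ on $L(A)$. Then $\hat q_N=\sum_B\Lambda_B\bar P_B$ is an estimator of price at most $V$.*

*Proof.* Only $B=\emptyset$ contributes to the total mass, and the identity forces this mass to be one. Condition on the observed sets and suppose $N_A\ge1$. The error on $A$ is the centered sum of the independent vectors
$$\sum_{B\subset A\cap\mathbf A_i}\frac1{N_B^+}M_A\Lambda_B\delta_{\Pi^{(i)}_{|B}},\qquad 1\le i\le N.$$
Its mean square is at most $\sum_B\gamma_B/N_B^+\le V/N_A$. The error is bounded, $\mathbb P(N_A=0)$ is exponentially small, and $N\nu(A)\,\mathbb E[N_A^{-1};N_A\ge1]\to1$. □

**The prefix MRA.** For $F\in L(B)$ with $|B|=k$, and $\sigma\in\Gamma(A)$, define
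$$\phi_AF(\sigma)=\frac{F(\sigma_1\cdots\sigma_k)}{|A\setminus B|!}\quad\text{if }\{\sigma_1,\dots,\sigma_k\}=B,$$
and $\phi_AF(\sigma)=0$ otherwise. Deleting one item at a time shows that the restrictions to the spaces $H_B$ form an MRA. It is a version of the classical expansion of multilinear polynomials in proper polynomials (Specht, 1950).

Fix $\sigma$. Let $f_m$ and $x_m$ be the values of $M_BF$ and $X_BM_BF$ at its prefix of length $m$, where $B$ is the content of that prefix. Equation (1) reads $f_m=\sum_{k\le m}x_k/(m-k)!$. Inverting, $x_m=\sum_{k\le m}(-1)^{m-k}f_k/(m-k)!$, that is,
$$X_C=\sum_{B\subset C}(-1)^{|C\setminus B|}\phi_CM_B.\tag{8}$$

**Lemma 4.** *For $|C|\le K$, let $D_C$ be operators on $L(C)$ with $M_BD_C=D_BM_B$ for $B\subset C$. Put $\Lambda_C=\phi_{[n]}X_CD_C$, and $\Lambda_C=0$ for larger sets. If $|A|\le K$, then $\sum_{C\subset A}M_A\Lambda_CM_C=D_A$, and the maps have budget*
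$$(K+1)^2\sum_{i=0}^{|A|}\frac{(4K)^i}{i!^2}\,\eta_i,\qquad \eta_i=\max\big\{\|D_B\delta_\tau\|^2:B\subset A,\ |A\setminus B|=i,\ \tau\in\Gamma(B)\big\}.$$

*Proof.* The identity follows from (1). We have $\|\phi_AF\|^2=\|F\|^2/|A\setminus B|!$ for $F\in L(B)$, and a ranking has at most $K+1$ prefixes. Apply Cauchy–Schwarz pointwise, first to the sum over $C$ and then to (8). This gives the budget
$$(K+1)^2\sum_{B\subset C\subset A}\frac{\eta_{|A\setminus B|}}{|A\setminus C|!\,|C\setminus B|!}=(K+1)^2\sum_i\binom{|A|}i\binom{2i}i\frac{\eta_i}{i!},$$
which is at most the stated one. □

*Proof of Theorem 2, part 1.* Take $D_C=I$. The prediction at $\sigma$ reads only the tables of its prefixes. Here $\eta_i=1$ and $\sum_i(4K)^i/i!^2\le e^{4\sqrt K}$. Apply Lemma 3. □

**Spreading the corrections.** The prefix MRA puts the items outside $B$ in the very last positions. To reduce the variance, we spread $j$ such items over the last $O(K/j)$ positions when $j=O(\sqrt K)$. This uses ANOVA decompositions with different base measures (see Kuo et al., 2010). The base measure changes with $j$, as the node does in Abel–Goncharov interpolation.

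*Proof of Theorem 2, part 2.* By part 1, we may assume that $K$ exceeds a large constant. Let $\ell$ be the largest integer with $2^\ell\le\sqrt K$, and put $j^*=600\cdot2^\ell$.

The *depth* of $B$ is $j(B)=K-|B|$. Call $B$ *shallow* if $0\le j(B)\le j^*$. Its *level* $r(B)$ is the least $r\ge0$ with $j(B)\le600\cdot2^r$. For $0\le r\le\ell$, define the window $W_r=[0,2^{-r}]$ and the density $\mu_r=2^r\mathbb 1_{W_r}$.

The windows cut $[0,1]$ into $\ell+1$ cells. A *step function* is one that is constant on each cell, and $\mathsf E$ is the orthogonal projection onto step functions.

*Step 1: keeping few items in each window.* Let $\mathsf P_r$ be the orthogonal projection of $L^2[0,1]$ onto the mean-zero functions that are constant outside $W_r$. Among mean-zero functions, its kernel consists of those vanishing on $W_r$. The projections $\mathsf P_r$ commute with each other and with $\mathsf E$.

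Put $m_r=\lceil6K2^{-r}+10\sqrt K\rceil$. On $\mathcal H_B$, let $\mathsf C$ be the joint spectral projection on which $\sum_{b\in B}\mathsf P_r^{(b)}\le m_r$ for every $r$. The superscript names the variable acted on. A function in the range of $\mathsf C$ vanishes whenever more than $m_r$ of its variables lie in $W_r$.

Write $\varepsilon=2^{-r}$. A unit vector $v$ in the range of $\mathsf P_r$ has mean zero, so Cauchy–Schwarz gives $\|v\mathbb 1_{W_r^c}\|_2^2\le\varepsilon$. Hence $\langle g,v\rangle^2\le2\|g\mathbb 1_{W_r}\|_2^2+2\varepsilon\|g\|_2^2$. As a quadratic form, $I+\mathsf P_r$ is therefore at most multiplication by $w=1+2\varepsilon+2\mathbb 1_{W_r}$, whose mean is $1+4\varepsilon$.

The symmetric function $\prod_bw(U_b)$ is independent of $\Sigma_{|B}$, and $\Delta_B$ commutes with $(I+\mathsf P_r)^{\otimes B}$. So $g=G_B\delta_\tau$, for shallow $B$, satisfies
$$\langle g,(I+\mathsf P_r)^{\otimes B}g\rangle\le|B|!\,(K+1)^2e^{4\varepsilon K}.$$
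Markov's inequality for the spectral measure now gives
$$\|(I-\mathsf C)G_B\delta_\tau\|_2^2\le|B|!\,(K+1)^2\sum_{r\le\ell}2^{-m_r}e^{4K2^{-r}}\le|B|!\,e^{-5\sqrt K}.\tag{9}$$

*Step 2: the remainder.* Set $G'_B=\mathsf CG_B$ for shallow $B$, and $G'_B=0$ for deeper $B$. The operators
$$D_C=\sum_{B\subset C}O_C(G_B-G'_B)M_B$$
commute with marginals. By (2) and the orthogonality of the spaces $\mathcal H_B$,
$$\|D_C\delta_\tau\|^2\le\frac1{|C|!}\sum_{B\subset C}\|(G_B-G'_B)\delta_{\tau_{|B}}\|_2^2 .$$
By Lemma 1, this is always at most $e^2$. If $j(C)\le j^*/2$, then (9) bounds it by
$$e\cdot e^{-5\sqrt K}+e\sum_{l>j^*/2}\frac1{l!}\le3e^{-5\sqrt K}.$$
For $i>j^*/2\ge150\sqrt K$, we have $(4K)^i/i!^2\le2^{-i}$. Lemma 4 thus provides maps $\Lambda''_C$ that reproduce $D_A$ for $|A|=K$, read only prefix tables, and have budget $O(K^2)$.

*Step 3: moving the other items into windows.* Fix a shallow set $B_0$ of level $t$, and $A\supset B_0$ of size $K$. In each variable of $A\setminus B_0$, write $1=\mu_t+(1-\mu_t)$ and expand the product. In each term, adjoin to $B_0$ the variables carrying $1-\mu_t$.

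If the enlarged set has level $t$, stop. Otherwise write $\mu_t=\mu_{t-1}+(\mu_t-\mu_{t-1})$ in the remaining variables, expand, and adjoin those carrying the difference. Stop if the new set has level $t-1$, and continue likewise otherwise. The level never exceeds the index of the current density, so the procedure ends. It yields
$$1=\sum_{B_0\subset B\subset A}\omega_{B_0,B}\otimes\mu_{r(B)}^{\otimes(A\setminus B)},\tag{10}$$
where $\omega_{B_0,B}\in\mathcal H_{B\setminus B_0}$ is a step function in each variable and does not depend on $A$.

Each term of $\omega_{B_0,B}$ assigns to every variable one of the functions $1-\mu_t,\ \mu_t-\mu_{t-1},\dots,\mu_1-\mu_0$, and no assignment is repeated. Their norms sum to at most $2^{t/2}+\sum_{r<t}2^{r/2}\le\sqrt{12\cdot2^t}$. Hence
$$\|\omega_{B_0,B}\|_2^2\le(12\cdot2^t)^{|B\setminus B_0|}.\tag{11}$$

For shallow $B$ and $F\in L(B)$, define
$$y_BF=\sum_{\text{shallow }B_0\subset B}G'_{B_0}M_{B_0}F\otimes\omega_{B_0,B}\in\mathcal H_B,\qquad \Lambda'_BF=O_{[n]}\big(y_BF\otimes\mu_{r(B)}^{\otimes([n]\setminus B)}\big).$$
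Put $\Lambda'_B=0$ for other sets. Then $M_A\Lambda'_B=0$ unless $B\subset A$. By (10) and Lemma 1, $\sum_{B\subset A}M_A\Lambda'_BM_B=I-D_A$ for $|A|=K$. So the maps $\Lambda_B=\Lambda'_B+\Lambda''_B$ satisfy the identity required by Lemma 3.

*Step 4: locality.* Let $B\subset A$ have level $r$. On the support of $y_BF\otimes\mu_r^{\otimes(A\setminus B)}$, at most $x=m_r+j^*$ utilities lie in $W_r$, and they include those of $A\setminus B$. So $\Lambda'_B$ affects the prediction at $\sigma$ only if $A\setminus B$ lies within the last $x$ positions of $\sigma$.

With $y=600\cdot2^r$, the number of such sets $B$ is at most
$$\sum_{i\le y}\binom xi\le\sum_i\binom xi\binom yi\le\sum_i\frac{(xy)^i}{i!^2}\le e^{2\sqrt{xy}}.$$
Here $xy=O(K)$. Summing over the $\ell+1$ levels and adding the prefixes, the estimator is $e^{O(\sqrt K)}$-local.

*Step 5: overlaps between corrections.* For $z\ge1$ and a function $g$ of the variables in a set $A$, define
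$$\|g\|_{(z)}^2=\big\langle g,(I+(z-1)\mathsf E)^{\otimes A}g\big\rangle.$$
Suppose that each $g_S$, for $S\subset A$, is a step function in the variables of $S$. Then
$$\Big\|\sum_Sg_S\Big\|_{(z)}^2\le\sum_S\|g_S\|_{(2z)}^2.\tag{12}$$
To see this, decompose by the orthogonal projections $\mathsf E^{\otimes T}\otimes(I-\mathsf E)^{\otimes(A\setminus T)}$. Component $T$ has weight $z^{|T|}$, and only the $2^{|T|}$ sets $S\subset T$ contribute to it.

We also claim that, for $|B|=k$,
$$\|G_B\delta_\tau\|_{(4)}^2\le k!\,(k+1)^2e^{6(\ell+1)}.\tag{13}$$
The left side does not depend on $\tau$. Average over $\tau$, drop the commuting projection $\Delta_B$, and use $\|Y\|\le k+1$. This bounds the left side by
$$k!\,(k+1)^2\sum_\tau\|\tilde\delta_\tau\|_{(4)}^2=k!\,(k+1)^2\sum_{S\subset B}3^{|S|}a_S,$$
where $a_S$ is the probability that $\Sigma_{|B}$ is unchanged when the utilities in $S$ are redrawn within their cells.

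Conditionally on the cells of the items, the last sum factors over cells. A cell with $m$ items contributes $\sum_i3^i\binom mia_{m,i}$, where $a_{m,i}$ is the probability that the order of $m$ uniform points survives redrawing $i$ specified ones.

Let $x_0,\dots,x_{m-i}$ be the spacings of the retained points. For each vector $l$ of gap occupancies with sum $i$, there are $i!$ orders, each of conditional probability $\prod_ux_u^{l_u}/l_u!$. The Dirichlet integral gives
$$a_{m,i}=i!\sum_l\mathbb E\prod_u\frac{x_u^{2l_u}}{l_u!^2}=\frac{i!\,(m-i)!}{(m+i)!}\,[z^i](1-4z)^{-(m-i+1)/2}.$$
Therefore
$$\binom mia_{m,i}=\frac{2^i}{i!}\prod_{u=1}^i\frac{m-i+2u-1}{m+u}\le\frac{2^i}{i!}.$$
Each cell contributes at most $e^6$, which proves (13). The bound also holds for $G'_B$, because $\mathsf C$ commutes with the weight defining the norm.

*Step 6: the budget.* Apply (2), then (12) with $z=1$ to the sum over $B$, and then (12) with $z=2$ to the sum defining $y_B$. Write $t=r(B_0)$, so that $r(B)\le t$. By (11), (13) and $\|\mu_r\|_2^2=2^r$, the maps $\Lambda'_B$ admit the weights
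$$\gamma_B=\frac{(K+1)^2e^{6(\ell+1)}}{K!}\sum_{\text{shallow }B_0\subset B}|B_0|!\,(48\cdot2^t)^{|B\setminus B_0|}(2\cdot2^t)^{|A\setminus B|}.$$
Summing first over $B$, and writing $t(i)$ for the level at depth $i$,
$$\sum_B\gamma_B=(K+1)^2e^{6(\ell+1)}\sum_{i\le j^*}\frac{(50\cdot2^{t(i)})^i}{i!}.$$
The terms of level zero sum to at most $e^{50}$. At positive levels $50\cdot2^{t(i)}<i/6$, so the term is at most $(e/6)^i$. Since $e^{6\ell}\le K^5$, the budget is $O(K^7)$.

The sum of two families has budget at most twice the sum of their budgets. Lemma 3 completes the proof. □

## 6. The Original MRA

In this section, $\phi$ and $X$ refer to the MRA of Sibony et al. (2015, Section 3). For $h\in H_B$ with $|B|\ge2$, it sets $\phi_Ah(\sigma)=h(\sigma_{|B})/(|A\setminus B|+1)!$ if $B$ occupies consecutive positions in $\sigma$, and $\phi_Ah(\sigma)=0$ otherwise. The empty block gives the uniform distribution. The blocks of an estimator are $\hat X_B=X_BM_B\hat q_N$, and WLS is the pooled estimator with $\Lambda_B=\phi_{[n]}X_B$.

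**A closed form for the transform.** Fix $\sigma,\tau\in\Gamma(C)$ with $|C|=m$. For $i+j\le m-2$, let $\sigma^{ij}$ be $\sigma$ without its first $i$ and last $j$ letters, and let $B$ be its content. Put
$$f_{ij}=\mathbb 1\{\tau_{|B}=\sigma^{ij}\}-\frac1{|B|!},\qquad x_{ij}=(X_B\delta_{\tau_{|B}})(\sigma^{ij}).$$
Set both to zero when $i+j>m-2$.

Equation (1) says that $f_{ij}=\sum_{a,b\ge0}x_{i+a,j+b}/(a+b+1)!$. This convolution has generating function
$$\Phi(y,z)=\sum_{a,b\ge0}\frac{y^az^b}{(a+b+1)!}=\frac{e^y-e^z}{y-z}.$$
It is inverted by
$$x_{ij}=\sum_{a,b\ge0}\kappa_{ab}f_{i+a,j+b},\qquad \sum_{a,b}\kappa_{ab}y^az^b=\frac{y-z}{e^y-e^z}.\tag{14}$$
For the prefix MRA, the corresponding inverse is the entire function $e^{-z}$. Here it has poles at $y=-z=\pm\pi\sqrt{-1}$, and these cause the factorial growth.

*Proof of Theorem 3.*

*Upper bound.* The series in (14) equals $e^{-z}\sum_d\mathrm B_d(y-z)^d/d!$, and the Bernoulli numbers satisfy $|\mathrm B_d|/d!\le4(2\pi)^{-d}$. Hence $\sum_{a+b=d}|\kappa_{ab}|\le4e^\pi\pi^{-d}$.

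As a function of $\sigma$, $f_{ab}$ has squared norm at most $m!/(m-a-b)!$. So
$$\|X_C\delta_\tau\|\le4e^\pi\pi^{-m}\sqrt{m!}\sum_{l\ge2}\frac{\pi^l}{\sqrt{l!}}=O\big(\pi^{-m}\sqrt{m!}\big).$$
At most $K^2$ blocks contribute at any ranking, and $\|\phi_Ah\|^2\le\|h\|^2/|A\setminus B|!$. On a set of size $a\le K$, the budget is therefore
$$O(K^2)\sum_{m\le a}\binom am\frac{m!\,\pi^{-2m}}{(a-m)!}=O(K^2a!\,\pi^{-2a})=O(K^2K!\,\pi^{-2K}).$$
The last step holds because $a!\,\pi^{-2a}$ is positive and eventually increasing. Apply Lemma 3.

*Reduction of the lower bound.* Assume $\rho<\infty$. Let the two sets be $A=C\cup\{a\}$ and $A'=C\cup\{a'\}$, with $m=|C|=K-1$. Put $E_A=\sum_{B\subset C}\phi_AX_BM_B$ on $L_0(C)$, so that $M_CE_A=I$.

Apply Lemma 2(c) to each block. The blocks of $R_{A,A'}f$ containing $a$ vanish, and the other blocks depend only on $M_Cf$. Thus $R_{A,A'}=E_A\Theta'M_C$ for some operator $\Theta'$ on $L_0(C)$. Likewise $R_{A',A}=E_{A'}\Theta M_C$. Parts (a) and (b) give $\Theta+\Theta'=I$.

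We have $M_CM_C^*=KI$, and $E_A$ and $E_{A'}$ differ only by a renaming. Part (d) therefore yields
$$4\rho\ge\frac{\|E_A\Theta\|_{HS}^2+\|E_A\Theta'\|_{HS}^2}{m!}\ge\frac{\|E_A\|_{HS}^2}{2\,m!}=\frac12\|F\|^2,\tag{15}$$
where $F=E_A(\delta_\tau-1/m!)$. The last equality holds for every $\tau$ by symmetry.

*A large coefficient.* At the word $\sigma$ followed by $a$, we have $F(\sigma a)=\sum_{i,j}x_{ij}/(i+j+2)!$. By (14), this equals $\sum_{i,j}c_{ij}f_{ij}$, where
$$\Psi(y,z)=\sum_{i,j}c_{ij}y^iz^j=\frac{g(y)-g(z)}{e^y-e^z},\qquad g(y)=\frac{e^y-1}y.$$
Direct calculation and the standard partial fraction expansions give
$$\Psi(z,-z)=\frac{\tanh(z/2)}z=\sum_{l\ge1\text{ odd}}\frac4{z^2+l^2\pi^2},$$
$$(\partial_1+\partial_2)\Psi(z,-z)=\frac1{z\sinh z}-\frac1{z^2}=\sum_{l\ge1}\frac{2(-1)^l}{z^2+l^2\pi^2}.$$

Put $d=m-2$. If $d$ is even, the first identity gives $|\sum_{i+j=d}(-1)^jc_{ij}|\ge4\pi^{-d-2}$. If $d$ is odd, the second gives $|\sum_{i+j=d}(-1)^j(i-j)c_{ij}|\ge\pi^{-d-1}$. In both cases, some pair with $i+j=m-2$ satisfies $|c_{ij}|\ge\pi^{-K}/K^2$.

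*Isolating that coefficient.* For this pair, $\sigma^{ij}$ occupies positions $i+1$ and $i+2$. Consider the words $\sigma$ that have the last letter of $\tau$ in position $i$ (if $i\ge1$) and the first letter of $\tau$ in position $i+3$ (if $j\ge1$). There are at least $(m-2)!$ of them. Pair them by swapping positions $i+1$ and $i+2$.

Any other interval of length at least two that meets these positions contains $\{i,i+1\}$ or $\{i+2,i+3\}$. It disagrees with $\tau$ both before and after the swap. So only $f_{ij}$ changes, and $F(\sigma a)$ changes by $\pm c_{ij}$.

Each pair of words contributes at least $c_{ij}^2/2$ to $\|F\|^2$. Hence
$$\|F\|^2\ge\frac{(K-3)!\,\pi^{-2K}}{4K^4},$$
and (15) gives $\rho\ge K!\,\pi^{-2K}/(32K^7)$. □

## 7. Conclusion

Replacing contiguous subwords by prefixes lowers the worst-case price of MRA-based learning from $K!/\pi^{2K}$, up to powers of $K$, to $\exp(O(\sqrt K))$. It also lowers the number of tables per prediction from $\binom K2$ to at most $K$. No coherent estimator of polynomial locality can improve the order of this exponent in the worst case. On $K$-uniform designs, $\exp(\Theta(\sqrt K))$ tables are necessary in the worst case, and sufficient, for a polynomial price.

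Two questions remain open. For polynomial locality, the constant in the exponent lies between $2$ and $4$, and we have not determined it. We also do not know whether the second estimator of Theorem 2 has a counterpart for designs that mix lengths.
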